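# Local Noise Makes Deep Random Quantum Circuits Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient algorithms for learning random quantum circuits stop at logarithmic depth, and the hardness of going deeper has been proposed as a foundation for quantum cryptography. We show that weak local noise removes this barrier. The learner receives only copies of the noisy output state of a brickwork circuit, in any fixed dimension and of any polynomial depth. For random circuits of $G$ dual-unitary gates on $N$ qubits, two-copy measurements recover an exact preparation circuit in polynomial time at every depolarizing rate between $1/\mathrm{poly}(N)$ and $O(\log N/G)$. For circuits drawn from a discretized Haar measure, we recover every gate in polynomial time at all sufficiently small inverse-polynomial rates. Both algorithms use rare faults to identify the last layer and then undo it. Thus keeping a random circuit secret requires more than high fidelity.

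## INTRODUCTION

A state prepared by polynomially many gates is determined by polynomially many copies, but extracting a useful description can be intractable. Zhao et al. established this gap for states and unitaries under a cryptographic assumption [1]. Du, Hsieh and Tao found a similar gap for predicting linear properties of Clifford+RZ circuits, and gave an efficient predictor under a gradient bound [2]. They asked whether bounded-gate states can be learned efficiently beyond the logarithmic regime, and what can be learned about noisy circuits.

For random brickwork circuits, the best efficient algorithms reach depth $O(\log N)$, using either queries to the unitary [3] or copies of its output [4]. Fefferman, Ghosh, Sinha and Yuen conjecture that learning is already hard at depth $\log^2N$, and base cryptographic schemes for noisy hardware on this conjecture [5].

The tunable circuits of Ref. [2] suggest a different view of noise. A Pauli fault is a product of $\mathrm{RZ}(\pi)$ gates conjugated by Clifford gates. A noisy device therefore runs a tunable circuit on sparse random inputs and withholds those inputs. Its outputs are unlabeled examples of how the circuit responds to perturbations in its interior. This prompts the question:

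> *Can the faults of a quantum device reveal a circuit that is too deep to learn from its ideal output?*

We show that faults do reveal deep circuits. Our first result concerns dual-unitary gates, which include the nominal entangling gate of the Sycamore processor [6]. It holds throughout the range in which both the noise rate and the probability of a fault-free run are at least inverse polynomial. Our second result treats Haar-random gates at smaller noise rates, so the effect does not depend on dual unitarity. Both algorithms are exact and proper: they return a circuit from the original family that prepares the ideal state.

## RESULTS

**Problem setup.—** Place $N=\ell^D$ qubits on the torus $\mathbb Z_\ell^D$, with $D$ fixed and $\ell$ even. A brickwork circuit has layers $0,\dots,L$. Each layer has a direction $r$ and a parity, and applies a gate to every pair $\{v,v+e_r\}$ for which $v_r$ has that parity. Successive layers of the same direction have opposite parities. The order of the directions is arbitrary. There are $G=N(L+1)/2$ gates.

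The input is $|0^N\rangle$. After every layer, each qubit undergoes the channel
$$\mathcal N_p(\rho)=(1-p)\rho+\frac p3\,(X\rho X+Y\rho Y+Z\rho Z).$$
Write $\rho_t$ for the state after layer $t$ and its noise, and $|\psi_t\rangle$ for the ideal state. A run is fault-free with probability $F=(1-p)^{2G}$.

The learner knows the architecture, the gate set and $p$. It receives copies of $\rho_L$ and has a noiseless quantum computer. It cannot operate the device or observe where faults occur.

**Learning with two-copy measurements.—** Let $K$ be the single-qubit Clifford group. For $0<\theta<\pi/4$, define
$$\mathcal G_\theta=(K\otimes K)\cdot\mathrm{SWAP}\,e^{i\theta Z\otimes Z}\cdot(K\otimes K).$$
Each of these gates consists of Clifford gates and one RZ gate. The value $\theta=\pi/8$ gives Clifford+$T$ circuits. The value $\theta=5\pi/24$ gives gates locally equivalent to Sycamore's $\mathrm{fSim}(\pi/2,\pi/6)$.

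**Theorem 1 (informal).** *Let layer $0$ prepare Bell pairs, and draw the other gates independently from $\mathcal G_\theta$. Suppose that $L\le\mathrm{poly}(N)$ and*
$$1/\mathrm{poly}(N)\le p\le O(\log N/G).$$
*With high probability, a polynomial-time algorithm that measures two copies of $\rho_L$ at a time returns a circuit of the same family preparing $|\psi_L\rangle$ exactly.*

Supplementary Material (SM) B proves this for a wider class of dual-unitary gate sets. The noise may be strong enough that almost every run contains a fault. At polylogarithmic depth, the guarantee holds for every circuit in the family.

**Learning Haar-random circuits.—** We discretize the Haar measure by drawing a public list of $M=\mathrm{poly}(N)$ independent Haar-random two-qubit gates. Each gate of the circuit is then chosen uniformly from the list. For $M\gg G^2$, the resulting circuit is statistically close to a Haar-random brickwork circuit.

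**Theorem 2 (informal).** *For this ensemble at any polynomial depth, there is a constant $\kappa$ with the following property. For every $0<p\le N^{-\kappa}$, an algorithm running in time $\mathrm{poly}(N,1/p)$ recovers every gate from copies of $\rho_L$, with high probability.*

The noisy state may be within trace distance $N^{-100}$ of the ideal state and still reveal the whole circuit. Exact recovery also gives a quantum learner for the prediction task of Ref. [2].

**Corollary 1.** *In the setting of Theorem 2, insert tunable gates $\mathrm{RZ}(x_1),\dots,\mathrm{RZ}(x_d)$ on known wires, and let $\rho(x)$ be the output. Train only at $x=0$. For every $x$ and every sum of local observables $O=\sum_iO_i$ with $\sum_i\|O_i\|_\infty\le B$, the learner can estimate $\mathrm{Tr}(\rho(x)O)$ with mean squared error $\epsilon$. It uses $\lceil B^2/\epsilon\rceil$ runs of its own quantum computer and no further access to the device.*

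No gradient bound or assumption on the input distribution is needed.

**Consequences for cryptography.—** The one-way state generator of Ref. [5] uses a circuit as its secret key and publishes the output state. For our ensembles and noise rates, a noisy implementation of this generator can be inverted efficiently. The range of Theorem 1 includes depth $\log^2N$ with $p\approx1/(N\log N)$, a regime suggested in Ref. [5].

This does not refute the conjecture for noiseless copies. It shows that the conjecture fails when local noise is included. If the noiseless conjecture holds for these ensembles, then security arguments cannot replace local noise by global white noise, because white noise can be added to ideal copies.

## DISCUSSION

Weak noise makes two natural families of deep circuits exactly learnable. The additional information comes from noise acting between the gates, which a learner holding only the ideal output has no evident way to reproduce.

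Three limitations remain. First, we do not optimize $\kappa$, and Theorem 2 does not reach $p\approx1/G$. Second, the gate sets are finite, as in the full-circuit learner of Ref. [3]. This prevents estimation errors from accumulating across layers. Third, the algorithms need quantum memory, whereas the learner of Ref. [2] uses incoherent measurements. It would also be useful to determine how much fault tolerance is needed to prevent the leakage.

## METHODS

**Computational efficiency.** Both algorithms proceed backward through the circuit. They undo the known layers and cancel the noise following those layers by quasiprobability sampling [7]. The overhead is $e^{O(pG)}$, which is polynomial in our regimes. They then test every candidate for each gate of the exposed layer. There are $O(G)$ tests per element of the gate set, and each has an inverse-polynomial margin.

**Proof sketch of Theorem 1.** To first order in $p$, the statistic $\mathrm{Tr}(\rho O\rho O)$ measures how well $O$ matches a single propagated fault. Suppose that $O$ acts nontrivially on both inputs of a gate. Evolved backward, it travels along two diverging light rays, and no single fault can cancel both. The statistic is therefore of order $p^2$, up to logarithmic factors. A wrong candidate gate mixes these operators with single-qubit operators, which do match faults. This raises the statistic to order $p$.

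**Proof sketch of Theorem 2.** A Pauli operator $\sigma$ on a noisy wire satisfies $\rho\succeq(p/3)\sigma\rho\sigma$. For each wrong candidate, we construct a vector violating the corresponding inequality. The vector comes from the component of an operator that survives along both rays for $O(\log N)$ steps. This component has inverse-polynomial norm and occupies a space too large for the single faults to span. Density-matrix exponentiation detects the violation without knowing the vector.

---

# SUPPLEMENTARY MATERIAL

## SM A. Preliminaries and literature review

We use the normalized inner product $\langle X,Y\rangle=\mathrm{Tr}(X^\dagger Y)/\mathrm{Tr}(I)$ and its norm $\|\cdot\|_2$. On two qubits, $W_1$ and $W_2$ denote the spans of the six Pauli operators of weight one and the nine of weight two. Gates are identified up to phase. Throughout, $N$ is sufficiently large. Implicit constants may depend on $D$, on the exponent $A$ in the theorem statements, and on the fixed gate set in Theorem 1.

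### 1. Undoing known layers

Let $U^{(t)}$ be the unitary of layer $t$, and put $\rho_{-1}=|0^N\rangle\langle0^N|$.

**Lemma 1.** *Suppose that $p\le1/4$ and that layers $t+2,\dots,L$ are known. From one copy of $\rho_L$, one can efficiently produce a random state $\omega$ and a known sign $\varepsilon$ such that*
$$\Gamma\,\mathbb E[\varepsilon\omega]=\tau:=U^{(t+1)}\rho_tU^{(t+1)\dagger},\qquad \Gamma\le e^{6pG},$$
*where $\Gamma$ is known.*

*Proof.* With $\lambda=1-4p/3$,
$$\mathcal N_p^{-1}(\rho)=\Big(1+\frac p\lambda\Big)\rho-\frac p{3\lambda}(X\rho X+Y\rho Y+Z\rho Z).$$
The absolute values of the coefficients sum to at most $1+3p$. Alternate inverse noise with inverse layers, sampling one term on each of the at most $2G$ wires. Record the product of the signs. ∎

Depolarizing noise commutes with single-qubit unitaries. If the known layers are correct only up to single-qubit changes of basis on their wires, the procedure therefore gives $\tau$ in the corresponding local basis.

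### 2. Diverging rays

Fix a gate in layer $t+1$, with $t\ge0$, acting on $a$ and $b=a+e_r$. Choose $1\le k\le t+1$.

The *ray from $a$* starts at $v_0=a$. For $i=1,\dots,k$, let $g_i$ be the gate in layer $t+1-i$ that acts on $v_{i-1}$, and let $v_i$ be its other qubit. Define the ray from $b$ in the same way. We call the rays *grounded* if $k=t+1$, so that they end in layer $0$.

Let $R_a$ consist of $g_k$ and all gates in its causal future through layer $t$. Let $U_a$ be their noiseless product. Define $R_b$ and $U_b$ similarly. The *entry wires* of a ray are the input of each $g_i$ on $v_{i-1}$ and the input of $g_k$ on $v_k$.

**Lemma 2.** *Suppose that $\ell\ge4k+4$.*

1. *The regions $R_a$ and $R_b$ act on disjoint sets of qubits. The gates of each region have at most $m=k(4k+1)^D$ output wires in total.*
2. *The qubits $v_0,\dots,v_k$ are distinct. For $\sigma$ acting on $a$, the operator $U_a^\dagger\sigma U_a$ is obtained by conjugating successively by $g_1,\dots,g_k$ alone.*
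3. *Inserting single-qubit unitaries on the entry wires conjugates $U_a^\dagger\sigma U_a$ by their tensor product.*

*Proof.* Because parities alternate, a ray moves one step in direction $j$ at every layer of direction $j$, always in the same sense. All qubits of $R_a$ are within $2k$ of $a$ in each coordinate, so there is no wraparound. This also gives the bound $m$.

Read the ray forward in time, and orient each coordinate so that it is nondecreasing along the ray. A layer of direction $j$ increases the largest $j$-coordinate reached by $R_a$ by at most one. It increases the ray's coordinate by exactly one. Hence the ray remains maximal in every coordinate.

Going backward, the rays from $a$ and $b$ move away from each other in direction $r$. Thus $R_a$ lies in $a_r-2k\le x_r\le a_r$, and $R_b$ lies in $b_r\le x_r\le b_r+2k$. This proves item 1.

Maximality also shows that no gate of $R_a$ touches $v_{i-1}$ before $g_i$. The ray gates are therefore the only gates of $R_a$ in the past of $a$, and operators on the entry wires commute with all earlier ray gates. Items 2 and 3 follow. ∎

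Call a fault *near* if it occurs on an output wire of a gate in $R_a\cup R_b$. Call the other faults through layer $t$ *far*. Both regions are closed under taking causal futures, so we may execute all other gates and their noise first. Call the resulting state $\phi$. Then
$$\rho_t=\sum_e\pi_e\,U_e\phi U_e^\dagger,\qquad U_e=U_{a,e}\otimes U_{b,e}.\tag{1}$$
Here $e$ is a pattern of near faults, $\pi_e$ is its probability, and $U_e$ is the circuit on the two regions with those faults inserted. In particular, $U_0=U_a\otimes U_b$.

The state $\phi$ depends only on gates outside the regions. It is a mixture of pure states $|\phi_f\rangle$ indexed by far fault patterns, and $|\psi_t\rangle=U_0|\phi_0\rangle$. For grounded rays, every $|\phi_f\rangle$ has the tensor factor $|00\rangle$ on the inputs of each terminal gate $g_k$.

### 3. Literature review

**Learning quantum circuits.** Local inversion gives efficient learners for shallow circuits and their output states [8,9]. Layerwise learning of random circuits appears in Refs. [3,10], and Ref. [4] achieves exact recovery from state copies at logarithmic depth. We also remove one layer at a time. Our signal originates in faults adjacent to the exposed layer, so it need not cross the whole circuit.

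**Learning noisy circuits.** References [11,12] construct approximate predictors for noisy circuits, and Ref. [13] learns mixed states prepared by shallow channel circuits. These works do not recover the gates of a deep circuit. Reference [14] shows that noise makes pseudorandom states distinguishable from pure Haar-random states. Our result recovers the secret circuit itself.

**Ideas used here.** Extracting keys from faulty computations is a classical idea [15]. Our faults are uncontrolled and unobserved, and we see only their average. We use the light-ray property of dual-unitary gates and their solvable initial states [16,17], probabilistic error cancellation [7], density-matrix exponentiation [18,19], and Haar anticoncentration [3]. Lemma 6 follows the standard domain-wall analysis of barren plateaus [20].

## SM B. Proof of Theorem 1

Call a finite set $\mathcal G$ of two-qubit gates *admissible* if it has the following properties.

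* **Closure.** It is invariant under left and right multiplication by $K\otimes K$.
* **Dual unitarity.** For $g\in\mathcal G$ and a nonidentity Pauli $\sigma$ on either qubit, every Pauli term of $g^\dagger\sigma g$ acts nontrivially on the other qubit.
* **Spreading.** For either qubit, the squared norm of the $W_2$ component of $g^\dagger\sigma g$, averaged over $g$ and $\sigma$, is at least some $\alpha>0$.
* **Rigidity.** If $w\in\mathcal G^\dagger\mathcal G$ and $wW_1w^\dagger=W_1$, then $w\in K\otimes K$.

**Theorem (formal statement of Theorem 1).** *Fix $D$, $A\ge1$ and an admissible $\mathcal G$. Let layer $0$ prepare Bell pairs, and choose the other gates independently and uniformly from $\mathcal G$. Suppose that*
$$1\le L\le N^A,\qquad N^{-A}\le p\le A\ln N/G.$$
*A polynomial-time algorithm, using at most two copies of $\rho_L$ at a time, returns a circuit of the same family preparing $|\psi_L\rangle$. It succeeds with probability $1-O(1/N)$ over the circuit and the measurements.*

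For a state $\phi$, define the seminorm $\|X\|_\phi$ by
$$\|X\|_\phi^2=\mathrm{Tr}(\phi X\phi X^\dagger).$$
If $X$ is unitary, Cauchy–Schwarz gives $\|X\|_\phi^2\le\mathrm{Tr}\,\phi^2$. We need the following lemma, proved in the next subsection.

**Lemma 3.** *In Eq. (1), let $\sigma\ne I$ be a Pauli operator on $a$. Let $Y$ be a unitary on the qubits of $R_b$ that depends only on the gates of $R_b$. Then*
$$\mathbb E\,\|U_a^\dagger\sigma U_a\otimes Y\|_\phi^2\le(1-\alpha/3)^k.$$
*For grounded rays, the seminorm is identically zero. The same statements hold with $a$ and $b$ exchanged.*

*Proof of Theorem 1.* Let $k_0=\lceil C_0\ln N\rceil$ and $\zeta=(1-\alpha/3)^{k_0}$, with $C_0$ chosen below. At each gate in layer $t+1$, use rays of length $\min(k_0,t+1)$. For a unitary $w$ on $(a,b)$, define the score
$$S(w)=\sum_{P\in\{X,Y,Z\}^{\otimes2}}\|wPw^\dagger\|_{\rho_t}^2.$$
By Eq. (1),
$$S(w)=\sum_P\sum_{e,e'}\pi_e\pi_{e'}\,\|U_e^\dagger wPw^\dagger U_{e'}\|_\phi^2.\tag{2}$$
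Put $\mu=\mathrm{Tr}\,\phi^2$. Since $\phi\succeq F|\phi_0\rangle\langle\phi_0|$, we have $\mu\ge F^2$. Also, $F\ge N^{-4A}$.

*Correct candidates.* If $w\in K\otimes K$, then $S(w)=S(I)$. Split the terms of $S(I)$ into two classes.

In the first class, each of the two regions contains a fault from at least one of $e,e'$. These pairs have total probability at most $(2mp)^2$, so they contribute at most $36m^2p^2\mu$.

In the second class, one region is fault-free in both patterns. Lemma 3 applies to every such term. Their total contribution $r_1$ satisfies $\mathbb Er_1\le9\zeta$.

Define also
$$r_2=\sum_{Q\ne I}\|U_0^\dagger QU_0\|_\phi^2,$$
where $Q$ ranges over Pauli operators on $(a,b)$. Lemma 3 gives $\mathbb Er_2\le15\zeta$.

Choose $C_0$ so that $24GN\zeta\le p^2F^2$. By Markov's inequality and a union bound, with probability at least $1-1/N$ every gate satisfies $r_1+r_2\le p^2F^2$. We condition on this event, which depends only on the true circuit. Then
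$$S(I)\le(36m^2+1)p^2\mu.\tag{3}$$

*Wrong candidates.* Let $w\in\mathcal G^\dagger\mathcal G$ lie outside $K\otimes K$. By rigidity and finiteness, there are Pauli operators $P\in W_2$ and $\sigma\in W_1$ with
$$|\langle wPw^\dagger,\sigma\rangle|\ge\Delta,$$
where $\Delta>0$ depends only on $\mathcal G$.

In Eq. (2), keep the term with this $P$, with $e=0$, and with $e'$ consisting of the single fault $\sigma$ after layer $t$. Its probability is at least $(p/3)(1-p)^{4m}\ge p/4$, and $U_{e'}=\sigma U_0$.

Expand $wPw^\dagger\sigma=\sum_Qx_QQ$. We have $|x_I|\ge\Delta$ and $\sum_Q|x_Q|^2=1$. The triangle inequality and Cauchy–Schwarz give
$$\|U_0^\dagger wPw^\dagger\sigma U_0\|_\phi\ge\Delta\sqrt\mu-\sqrt{r_2}\ge(\Delta-p)\sqrt\mu.$$
Thus $S(w)\ge p\Delta^2\mu/5$. Since $m$ is polylogarithmic and $p\le A\ln N/N$, we have $m^2p\to0$. Together with Eq. (3), this gives
$$S(w)-S(I)\ge p\Delta^2F^2/6.\tag{4}$$

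*The algorithm.* Suppose that layers $t+2,\dots,L$ have been found up to single-qubit Clifford changes of basis. Lemma 1 gives signed samples of $\tau'=c\tau c^\dagger$ for some $c\in K^{\otimes N}$. By closure, the effective gate $g'=(c_a\otimes c_b)g$ on each exposed pair belongs to $\mathcal G$.

For each candidate $\hat g\in\mathcal G$, put $O_P=\hat gP\hat g^\dagger$. Then
$$\sum_P\mathrm{Tr}(\tau'O_P\tau'O_P)=S(g'^\dagger\hat g).$$
To estimate a summand, prepare two signed samples, apply $O_P$ to one, and measure the swap operator. A transversal Bell measurement suffices. Multiplying the outcome by both signs and by $\Gamma^2$ gives an unbiased estimator bounded by $\Gamma^2=\mathrm{poly}(N)$.

By Hoeffding's inequality, polynomially many samples estimate all scores within $p\Delta^2F^2/20$, with total failure probability at most $1/N$. Choose a candidate with the smallest estimated score. Equation (4) implies $g'^\dagger\hat g\in K\otimes K$. Doing this for every pair continues the induction.

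After layer $1$ is removed, Lemma 1 gives signed samples of the initial Bell pairs in a local Clifford basis. Two-qubit Pauli tomography identifies these stabilizer states exactly. Choose local Clifford gates that produce them from Bell pairs, and absorb those gates into the learned layer $1$. The resulting circuit prepares $|\psi_L\rangle$. ∎

**Remark.** If $L$ is polylogarithmic, we may use grounded rays everywhere. Then $m$ is still polylogarithmic and $r_1=r_2=0$. The algorithm consequently succeeds on every circuit in the family.

### 1. Decay along a fault-free ray (Proof of Lemma 3)

Dual unitarity implies inductively that, after conjugation by $g_1,\dots,g_i\in\mathcal G$, every Pauli term of the evolved $\sigma$ is nontrivial on $v_i$.

Suppose that the ray is grounded. Just before conjugation by $g_k$, every term is nontrivial on $v_{k-1}$ and trivial on $v_k$. Its matrix element in the Bell pair $g_k|00\rangle$ is zero. Since $\phi$ has the factor $|00\rangle\langle00|$ on these qubits, $\phi(U_a^\dagger\sigma U_a\otimes Y)\phi=0$.

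Now suppose that the ray is not grounded. Write $T=U_a^\dagger\sigma U_a=\sum_QT_QQ$. For any set $J$ of ray qubits,
$$\sum_{\mathrm{supp}\,Q\subseteq J}\|Q\otimes Y\|_\phi^2
=2^{|J|}\,\mathrm{Tr}\!\left[\phi\,\big(I_J\otimes\mathrm{Tr}_J(Y\phi Y^\dagger)\big)\right]\le2^{|J|}.$$

Insert independent uniform Clifford gates on the entry wires. By closure, this preserves the distribution of the circuit. It does not affect $\phi$ or $Y$. By Lemma 2, averaging over these gates eliminates cross terms and makes each $Q$ uniform among the $3^{|Q|}$ Pauli operators with its support. Hence
$$\mathbb E\|T\otimes Y\|_\phi^2\le\mathbb E\sum_Q|T_Q|^2(2/3)^{|Q|}.$$

We bound the right side by assigning the factor $2/3$ only to nonidentity entries on $v_0,\dots,v_{k-1}$. Reveal $g_1,\dots,g_k$ in order. Left Clifford invariance of $g_i$ eliminates cross terms between the three incoming Pauli operators and treats them equally. In expectation, a fraction at least $\alpha$ of the squared norm becomes nontrivial on $v_{i-1}$, which is never touched again. Each step therefore multiplies the expected weighted sum by at most $1-\alpha/3$. ∎

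### 2. Admissibility of $\mathcal G_\theta$

Closure holds by definition. Put $E=e^{i\theta Z\otimes Z}$. Conjugation by $E$ fixes $Z_1$ and $Z_2$, and sends $X_1$ to $\cos2\theta\,X_1-\sin2\theta\,Y_1Z_2$. Analogous formulas hold for $Y_1,X_2,Y_2$. Including the swap gives dual unitarity and $\alpha=\frac23\sin^22\theta$.

For rigidity, it suffices to consider $w=E^\dagger cE$ with $c\in K\otimes K$. If $w$ preserves $W_1$, then $c$ preserves
$$W_1\cap EW_1E^\dagger=\mathrm{span}\{Z_1,Z_2\}.$$
Thus $c$ sends $Z\otimes Z$ to $\pm Z\otimes Z$, and $w$ equals $c$ or $E^{-2}c$. The second operator does not preserve $W_1$, because $\sin4\theta\ne0$. ∎

## SM C. Proof of Theorem 2 and Corollary 1

**Theorem (formal statement of Theorem 2).** *For all $D$ and $A$, there is a constant $\kappa$ with the following property. Suppose that $NG^2\le M\le N^A$. Let $V_1,\dots,V_M$ be independent Haar-random two-qubit gates known to the learner. Choose all $G$ circuit gates independently and uniformly from this list. If $0<p\le N^{-\kappa}$, an algorithm recovers every gate from copies of $\rho_L$ in time $\mathrm{poly}(N,1/p)$. It succeeds with probability $1-O(1/N)$ over the list, the circuit and the measurements.*

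We use two lemmas, proved in the subsections below. Let $|\psi_{t,j}\rangle$ range over the states after layer $t$ that contain exactly one Pauli fault. There are at most $6G$ of them.

**Lemma 4.** *For each degree bound $d$, there are constants $\beta,C>0$ with the following property. Let $f(g_1,\dots,g_n)$ be a polynomial of degree at most $d$ in the entries of each $g_i$ and $g_i^\dagger$. For independent Haar-random $g_i\in U(4)$, any fixed $g^*\in U(4)^n$, and $0<\xi<1$,*
$$\Pr\big[\,|f(g)|<(\xi C^{-n})^{1/\beta}|f(g^*)|\,\big]\le\xi.$$

**Lemma 5.** *For each $A'$, there is a constant $B_0$ with the following property. Consider a Haar-random brickwork circuit with $G\le N^{A'}$. With probability $1-O(1/N)$, the following holds at every gate in every layer $t+1\ge1$. For each unitary $O$ on its inputs whose $W_2$ component has norm at least $N^{-A'}$, there is a unit vector $|u\rangle$ such that*
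$$\langle u|\psi_t\rangle=0,\qquad s:=|\langle u|O|\psi_t\rangle|\ge N^{-B_0},\qquad|\langle u|\psi_{t,j}\rangle|\le\frac s{4\sqrt G}\quad\text{for all }j.$$

*Proof of Theorem 2.* With probability at least $1-G^2/M\ge1-1/N$, no list index is used twice. Conditioned on this, the gates are independent and Haar random.

For $i\ne j$, the gate $w=V_i^\dagger V_j$ is Haar random. Consider the sum, over the six Pauli operators $\sigma\in W_1$, of the squared norm of the $W_2$ component of $w\sigma w^\dagger$. This is a nonzero polynomial in $w$. Lemma 4 and a union bound show that, with probability $1-O(1/N)$, every pair $i\ne j$ has some $\sigma$ for which this component has norm at least $N^{-A'}$. Here $A'\ge A$ depends only on $A$. The same argument separates the states $V_i|00\rangle$ pairwise by inverse-polynomial trace distance. Assume these events and the conclusion of Lemma 5.

*The test.* Suppose that layers $t+2,\dots,L$ are known. Let $g$ be a gate in layer $t+1$, and let $\hat g$ be a candidate. For each Pauli $\sigma\in W_1$, define
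$$H=\tau-\frac p3(\hat g\sigma\hat g^\dagger)\,\tau\,(\hat g\sigma\hat g^\dagger).$$
This operator is unitarily equivalent to
$$H'=\rho_t-\frac p3\,O\rho_tO,\qquad O=w\sigma w^\dagger,\quad w=g^\dagger\hat g.$$

If $\hat g=g$, then $O=\sigma$. The last noise channel on that qubit assigns each Pauli operator a probability between $p/3$ and $1$. Conjugation by $\sigma$ permutes these probabilities, so $H'\succeq0$.

If $\hat g\ne g$, choose $\sigma$ so that Lemma 5 applies to $O$. Separate the runs with zero, one and several faults. This gives
$$\langle u|\rho_t|u\rangle\le2Gp\cdot\frac{s^2}{16G}+(2Gp)^2,\qquad\langle u|O\rho_tO|u\rangle\ge Fs^2.$$
Choose $\kappa$ so that $p\le N^{-2B_0}/(64G^2)$. Then $F\ge3/4$, and
$$\langle u|H'|u\rangle\le\frac{ps^2}8+\frac{ps^2}{16}-\frac{ps^2}4\le-\frac{pN^{-2B_0}}{16}.$$
Thus the true gate is the only candidate for which all six operators are positive semidefinite.

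*Implementation.* By Lemma 1, we can write $H=\Gamma(1+p/3)(\omega_+-\omega_-)$ and prepare the normalized flagged state
$$|0\rangle\langle0|\otimes\omega_++|1\rangle\langle1|\otimes\omega_-.$$
By Lemma 8 of Ref. [19], $O(T^2/\xi)$ such states implement evolution under $\omega_+-\omega_-$ for time $T$ with error $O(\xi)$. The procedure uses efficient partial swaps. Applying it to $|1\rangle\langle1|\otimes\omega_\pm$ gives the controlled evolution.

Put $\nu=pN^{-2B_0}/[16\Gamma(1+p/3)]$. Run phase estimation for this evolution, with precision $\nu/4$, on the input state $\omega_++\omega_-$. An eigenvector with eigenvalue at most $-\nu$ has weight at least $\nu$ in that input. Repetition and standard amplification therefore distinguish a minimum eigenvalue at most $-\nu$ from a nonnegative one. The cost is $\mathrm{poly}(N,1/\nu)$, including enough amplification to make all $6GM$ tests correct with probability $1-O(1/N)$.

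This recovers layers $L,\dots,1$. Lemma 1 then gives signed samples of the product state prepared by layer $0$. Two-qubit tomography identifies each factor $V_i|00\rangle$, and hence each remaining gate. ∎

*Proof of Corollary 1.* The recovered gates and the known positions of the tunable gates determine the circuit for every $x$. The learner can run it with or without the known noise. In each run, choose $O_i$ with probability proportional to $\|O_i\|_\infty$, measure it, and divide by that probability. The result is unbiased and bounded by $B$. Averaging $\lceil B^2/\epsilon\rceil$ results proves the claim. ∎

### 1. Anticoncentration for several gates (Proof of Lemma 4)

Theorem 1.6 of Ref. [3] states that a nonzero polynomial $f$ of degree at most $d$ in one Haar-random gate and its adjoint satisfies
$$\Pr\big[|f|^2\le z\,\mathbb E|f|^2\big]\le C'z^c,$$
where $c,C'>0$ depend only on $d$ and the gate dimension. These polynomial functions form a finite-dimensional space, so their $L^2$ and supremum norms are equivalent. Integrating the tail gives
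$$\mathbb E\big(\sup|f|/|f|\big)^\beta\le C$$
for suitable constants $\beta$ and $C$.

Assume $f(g^*)\ne0$. Replace the coordinates of $g^*$ by random gates one at a time. At each step, the previous value is at most the supremum over the gate being replaced. Taking conditional expectations gives $\mathbb E|f(g^*)/f(g)|^\beta\le C^n$. Markov's inequality completes the proof. ∎

### 2. Concentration of expectation values

**Lemma 6.** *Let $|\psi\rangle$ be prepared by $n\ge1$ Haar-random brickwork layers. For every fixed traceless operator $X$,*
$$\mathbb E|\langle\psi|X|\psi\rangle|^2\le h_n\|X\|_2^2,\qquad h_n=(4/5)^{\lfloor n/(D+1)\rfloor}+2^{1-\ell}.$$

*Proof.* Pauli invariance of the last layer eliminates cross terms, so it suffices to treat a Pauli operator $P\ne I$.

Under backward evolution, the mean squared Pauli coefficients follow a Markov chain. A gate fixes the identity and replaces any other Pauli on its pair by a uniform nonidentity Pauli. Thus $\mathbb E\langle\psi|P|\psi\rangle^2=\mathbb E\,3^{-|S|}$, where $S$ is the final support. Using the same random replacement at each gate preserves inclusion of supports. It therefore suffices to start with one site. Denote the resulting expectation by $h$.

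Start instead with a uniform Pauli on that site, including the identity. At every step, the distribution is a mixture of uniform distributions over all Pauli operators on a set $J$. A gate with exactly one qubit in $J$ puts both in $J$ with probability $4/5$, and neither with probability $1/5$. Call such a gate *split*. Other gates leave $J$ unchanged.

The probability of the identity remains $1/4$, so $\mathbb E\,4^{-|J|}=1/4$. At the end, $\mathbb E\,2^{-|J|}=1/4+3h/4$. Therefore
$$\tfrac34h\le\mathbb E\big[2^{-|J|}\mathbf 1_{J\ne\varnothing}\big].$$

A split gate multiplies the conditional expectation of $2^{-|J|}$ by $4/5$. Hence $2^{-|J|}$ is a supermartingale, and $(5/4)^{\#\text{splits}}2^{-|J|}$ is a martingale. Trajectories that ever reach $|J|\ge\ell$ contribute at most $2^{-\ell}$.

On the other surviving trajectories, every $D+1$ consecutive layers contain a split gate. Otherwise $J$ would be closed under both matchings in some direction, and would contain a whole line. These trajectories contribute at most $\frac12(4/5)^{\lfloor n/(D+1)\rfloor}$. Adding the two contributions proves the lemma. ∎

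### 3. Construction of the separating vector (Proof of Lemma 5)

Write $O_2$ for the $W_2$ component of $O$. We treat $t\ge t_0$ and $t<t_0$ separately. The first case determines $t_0=O(\log N)$. None of the choices below depends on $p$.

*Deep layers.* Let $k$ be the least integer with $9^k\ge8G$, and use rays of length $k$. Let $\mathcal T$ be the span of the Pauli operators whose support is exactly the $2k+2$ ray qubits. Its dimension is $9^{k+1}$. Define $\mathcal S:W_2\to\mathcal T$ by projecting $U_0^\dagger YU_0$ onto $\mathcal T$.

Condition on the gates outside $R_a\cup R_b$. For each single far fault $f$, there is $K_f\in\mathcal T$ such that
$$\langle\phi_0|T^\dagger|\phi_f\rangle=\langle T,K_f\rangle\qquad\text{for all }T\in\mathcal T.$$
These operators span a fixed subspace $\mathcal K$ of dimension at most $6G$. Let $\Pi$ project onto its orthogonal complement in $\mathcal T$. By Lemma 2,
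$$\delta=\det(\mathcal S^\dagger\Pi\mathcal S)$$
is a polynomial in the $2k$ ray gates, of degree at most $36$ in each.

We exhibit a point at which $\delta$ is not too small. For $g=\sqrt{\mathrm{SWAP}}$, the map from a traceless single-qubit operator to the $W_2$ component of its conjugate is $2^{-1/2}$ times an isometry. If every ray gate has this value, then $\mathcal S$ is $2^{-k}$ times an isometry.

Now insert random single-qubit unitaries on the entry wires. They act irreducibly on $\mathcal T$, so
$$\mathbb E\,\mathrm{Tr}\big(P_{\mathcal K}P_{\mathrm{ran}\,\mathcal S}\big)=\frac{9\dim\mathcal K}{9^{k+1}}\le\frac34,$$
where the two operators in the trace are orthogonal projectors. Some choice of these unitaries therefore gives $\mathcal S^\dagger\Pi\mathcal S\succeq4^{-k-1}I$.

Apply Lemma 4 at this reference point, with $\xi=1/(GN)$. Since $k=O(\log N)$, we obtain $\delta\ge N^{-O(1)}$ with probability at least $1-\xi$. Since $\|\Pi\mathcal S\|\le1$, its smallest singular value is at least $\sqrt\delta$. For every $O$ under consideration, the unit operator
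$$T=\frac{\Pi\mathcal S(O_2)}{\|\Pi\mathcal S(O_2)\|_2}$$
therefore satisfies
$$\langle T,U_0^\dagger OU_0\rangle=\|\Pi\mathcal S(O_2)\|_2\ge s_0\tag{5}$$
for a common $s_0=N^{-O(1)}$. The other components of $O$ contribute nothing, because their evolutions are trivial on at least one ray. The value of $s_0$ does not depend on $t_0$.

We next transfer these operator inner products to the state. Let $\mathcal Y$ contain the operators $U_0^\dagger QU_0$ for all sixteen Pauli operators $Q$ on $(a,b)$, and $U_0^\dagger U_e$ for all single near faults $e$.

We have $|\phi_0\rangle=U_{\rm mid}|\psi_{t-k}\rangle$, where $U_{\rm mid}$ consists of the gates outside the regions in the last $k$ layers. For a Pauli $P\in\mathcal T$ and $Y\in\mathcal Y$, the operator
$$U_{\rm mid}^\dagger\big(PY-\langle P,Y\rangle I\big)U_{\rm mid}$$
is traceless and has $\|\cdot\|_2$ norm at most one. It is independent of layers $0,\dots,t-k$.

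Apply Lemma 6, and sum over $P$, $Y$ and all gates with $t\ge t_0$. Markov's inequality and Cauchy–Schwarz show that, with probability at least $1-1/N$,
$$\big|\langle\phi_0|T^\dagger Y|\phi_0\rangle-\langle T,Y\rangle\big|\le\eta,\qquad\eta^2=NG\,9^{k+1}(16+6m)\,h_{t_0-k+1}.\tag{6}$$
This holds simultaneously for all these gates, all $Y\in\mathcal Y$ and all unit $T\in\mathcal T$. Choose $t_0=O(\log N)$, larger than $k$, so that $\eta\le s_0/(16\sqrt G)$.

Define
$$|u'\rangle=(I-|\psi_t\rangle\langle\psi_t|)\,U_0T|\phi_0\rangle.$$
By Eq. (6) with $Y=I$, the removed component has norm at most $\eta$. We obtain three bounds.

* For a far fault, $T\perp\mathcal K$ gives $|\langle u'|\psi_{t,j}\rangle|\le\eta$.
* For a near fault, $U_0^\dagger U_e$ is trivial on one ray and hence orthogonal to $\mathcal T$. Equation (6) gives $|\langle u'|\psi_{t,j}\rangle|\le2\eta$.
* The Pauli coefficients of $O$ have absolute sum at most $4$. Equations (5) and (6) give $|\langle u'|O|\psi_t\rangle|\ge s_0-5\eta\ge s_0/2$.

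Finally, $\|u'\|\le\|T\|_\infty\le3^{k+1}=\mathrm{poly}(N)$. Normalizing $u'$ proves the lemma for $t\ge t_0$.

*Shallow layers.* For $t<t_0$, use grounded rays, so $k=t+1=O(\log N)$. Let $\Pi_a$ and $\Pi_b$ be the projectors $I-|00\rangle\langle00|$ on the inputs of the two terminal gates.

In $U_0^\dagger|\psi_t\rangle$ and in every $U_0^\dagger|\psi_{t,j}\rangle$, at least one of these pairs is in $|00\rangle$. Indeed, a far fault affects neither pair, and a near fault affects only one region. Thus $\Pi_a\Pi_b$ annihilates all these vectors.

For an operator $Y$ on $(a,b)$, define
$$\Lambda(Y)=\Pi_a\Pi_bU_0^\dagger YU_0|\phi_0\rangle.$$
This map vanishes on $I$ and on $W_1$. Restrict it to $W_2$. After conditioning on the gates outside the regions, $\det(\Lambda^\dagger\Lambda)$ is a polynomial of degree at most $36$ in each of the $2k$ ray gates.

Choose the reference point at which the two terminal gates prepare Bell pairs and all other ray gates are swaps. The nine Pauli operators in $W_2$ then give nine orthonormal vectors, so the determinant equals one. Lemma 4 shows that it is at least $N^{-O(1)}$ with probability at least $1-1/(GN)$.

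Since $\|\Lambda\|\le3$, the smallest singular value of $\Lambda$ is also at least $N^{-O(1)}$. The unit vector
$$|u\rangle=\frac{U_0\Lambda(O_2)}{\|\Lambda(O_2)\|}$$
is orthogonal to $|\psi_t\rangle$ and to every $|\psi_{t,j}\rangle$. Its overlap with $O|\psi_t\rangle$ is $\|\Lambda(O_2)\|\ge N^{-O(1)}$. A union bound over the gates in both cases completes the proof. ∎
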